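# A SHORT PROOF OF THE VARIANCE BOUND FOR A KERNEL ESTIMATOR IN WICKSELL'S CORPUSCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

Van Es and Hoogendoorn (1988) computed the expectation, and bounded the variance, of a kernel estimator of the sphere radius density in Wicksell's problem. We give short proofs of both results. The expectation follows from Archimedes' theorem on the sphere. The variance bound then follows from the expectation, because an observation outside the kernel window never contributes positively to the estimator. For independent observations, a bounded radius density with bounded support, and a Lipschitz probability kernel vanishing outside $[-1,1]$, the variance at $x$ is at most a constant times $1/(nxh^2)$, for all $x>0$ and all bandwidths $h>0$. This implies the original bound and removes its logarithmic factor.

*AMS subject classification:* 62G05

*Key words and phrases:* corpuscle problem, kernel estimator, variance bound, stereology

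## 1. Introduction.

Spheres with random radii are hidden in an opaque body, and a plane section shows some of them as circles. Let $f$ be the density of the sphere radii, with finite mean $\mu$. Wicksell (1925) found that the circle radii have density

$$g(y)=\frac1\mu\int_y^\infty \frac{y}{\sqrt{r^2-y^2}}\,f(r)\,dr,\qquad y>0. \tag{1.1}$$

Throughout, $X,X_1,\dots,X_n$ are independent with density $g$, and the aim is to estimate $f/\mu$.

Several kernel methods are available. Taylor (1983) inverts a kernel estimate of $g$, and Hall & Smith (1988) do the same with the squared radii. Van Es & Hoogendoorn (1988) invert first and smooth afterwards, starting from the estimator of the distribution function in Watson (1971). For estimation of the distribution function itself, see Groeneboom & Jongbloed (1995) and Golubev & Levit (1998).

Van Es and Hoogendoorn obtain an exact formula for the expectation of their estimator and a variance bound of order $-\log(h)/(nh^2)$. The variance bound is the harder result. They expect its logarithm to be superfluous, since Hall and Smith found the order $1/(nh^2)$ for the other two estimators. A related bound without a logarithm is inequality (25) of Wang & Woodroofe (2007), which amounts to the case of a triangular kernel and squared radii. The journal article of Van Es & Hoogendoorn (1990) was not available to us, and we claim no priority for the order $1/(nh^2)$. Our contribution is the proof, which needs no estimate of the decay of the transformed kernel.

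In section 2 we state both theorems, under weaker assumptions than the original ones, and prove the first. The second is proved in the appendix. These proofs use only (1.1), calculus and Archimedes' theorem. Section 3 gives two further uses of the argument, and section 4 compares it with earlier proofs.

## 2. The expectation and the variance of the estimator.

Let the kernel $K$ be a probability density with Lipschitz constant $L$. This includes every differentiable density with a bounded derivative. For $x>0$ and $h>0$ the estimator of Van Es and Hoogendoorn is

$$f_{nh}(x)=\frac{-2}{\pi nh^2}\sum_{i=1}^n\int_0^{X_i}\frac{1}{\sqrt{X_i^2-u^2}}\,K'\Big(\frac{x-u}{h}\Big)\,du. \tag{2.1}$$

Fix $x$ and $h$, and write

$$\varphi(u)=\frac1hK\Big(\frac{x-u}{h}\Big),\qquad p_t(u)=\frac{2}{\pi\sqrt{t^2-u^2}},\qquad T(t)=\int_0^t\varphi'(u)\,p_t(u)\,du. \tag{2.2}$$

Then $f_{nh}(x)$ is the average of $T(X_1),\dots,T(X_n)$. The function $p_t$ is an increasing probability density on $[0,t)$. It is the density of $t|\cos\Theta|$ for a uniform angle $\Theta$.

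**Theorem 2.1.** *If $K$ is a Lipschitz probability density and $f$ is a density on $(0,\infty)$ with finite mean $\mu$, then for all $x>0$ and $h>0$*

$$E f_{nh}(x)=\frac1\mu\int_0^\infty\frac1hK\Big(\frac{x-r}{h}\Big)f(r)\,dr-\frac1{\mu h}K\Big(\frac xh\Big). \tag{2.3}$$

**Proof.** Let $S$ have density $rf(r)/\mu$, and let $V$ be an independent uniform point on the unit sphere in $\mathbb R^3$. Archimedes' theorem says that each coordinate of $V$ is uniform on $[-1,1]$. Given $S=r$, the variable $S\sqrt{1-V_3^2}$ therefore has density $y/(r\sqrt{r^2-y^2})$ on $(0,r)$. By (1.1) we may take this variable to be $X$.

Put $Z=S|V_1|=X|\cos\Theta|$, where the longitude $\Theta$ of $V$ is uniform and independent of $X$. Given $X=t$, the variable $Z$ has density $p_t$. Given $S=r$, it is uniform on $[0,r]$. Conditioning the bounded variable $\varphi'(Z)$ in these two ways gives

$$E\,T(X)=E\,\varphi'(Z)=E\,\frac{\varphi(S)-\varphi(0)}{S}=\frac1\mu\int_0^\infty\big(\varphi(r)-\varphi(0)\big)f(r)\,dr, \tag{2.4}$$

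which is (2.3). □

We turn to the variance. If $K$ vanishes outside $[-1,1]$, then $T$ can be positive only on the window $[x-h,x+h]$. By (2.4) the mean of $T(X)$ is nonnegative, apart from a boundary term. Hence the negative values of $T$ are controlled on average by its values on the window. This gives the next theorem, whose proof is in the appendix.

**Theorem 2.2.** *Let $K$ be a probability density with Lipschitz constant $L$ that vanishes outside $[-1,1]$, and let $f$ be as in theorem 2.1. Then for all $n\ge1$, $x>0$ and $h>0$*

$$\operatorname{var} f_{nh}(x)\le\frac{8L^2}{nxh^3}\,P(|X-x|\le h)+\frac{L}{\mu nh^3}\,K\Big(\frac xh\Big). \tag{2.5}$$

*If moreover $f\le M$ and $f$ vanishes outside $[0,R]$, then*

$$\operatorname{var} f_{nh}(x)\le\frac{17L^2MR}{\mu}\cdot\frac1{nxh^2}. \tag{2.6}$$

**Remark 2.3.** Theorem 2.2 of Van Es & Hoogendoorn (1988) assumes that $K$ is a symmetric differentiable density with a bounded derivative and support $[-1,1]$, and that $f$ is bounded with support in $[\varepsilon,R]$ for some $\varepsilon>0$. It asserts that

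$$\operatorname{var} f_{nh}(x)=\frac{g(x)}x\,O\Big(\frac{-\log h}{nh^2}\Big)+\frac1x\,o\Big(\frac{-\log h}{nh^2}\Big),\qquad h\downarrow0,$$

with order bounds independent of $x>0$. The constant in (2.6) does not depend on $n$, $x$ or $h$, and $-\log h\to\infty$. So the right side of (2.6) is already of the form of the second term, and the original theorem follows in full. Neither the symmetry of $K$ nor the gap $\varepsilon$ is needed.

**Remark 2.4.** The normalization $\int K=1$ is never used. A Lipschitz kernel of variable sign that vanishes outside $[-1,1]$ can therefore be split into its positive and negative parts. For such a kernel (2.6) holds with 68 in place of 17.

## 3. Two further uses of the argument.

This section is not needed for theorems 2.1 and 2.2. It uses the fact that the proof of (2.4) is valid for every Lipschitz function $\varphi$ on $[0,\infty)$.

First let $K$ and $f$ be as in (2.5), and consider the estimator of Hall & Smith (1988) for the density of the squared radii, with the factor $\mu$ omitted. At a point $s\ge h$ it is the average of the values at $t=X_1,\dots,X_n$ of

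$$\frac{-2}{\pi h^2}\int_0^\infty \frac1{\sqrt w}\,K'\Big(\frac{s+w-t^2}{h}\Big)\,dw .$$

The integrand vanishes outside an interval of length $2h$, so this expression is at most $2Lh^{-3/2}$ in absolute value. Only $w\le t^2$ contributes, and the substitution $w=t^2-u^2$ turns the expression into $T(t)$ for $\varphi(u)=h^{-1}K((s-u^2)/h)$. Here $\varphi(0)=0$. Inequality (A.1) of the appendix therefore bounds the variance by $8L^2P(|X^2-s|\le h)/(nh^3)$. This is $O(1/(nh^2))$ when $X^2$ has a bounded density near $s$.

Next suppose that $K$ has bounded first and second derivatives and that $f$ is supported in $[\varepsilon,R]$ with $\varepsilon>0$. For $n\ge2$ let $f^{(j)}_{nh}$ be the estimator (2.1) computed without $X_j$. Condition on the other observations and apply (2.4) to $\varphi(u)=f_{nh}^{(j)}(\max(u,\varepsilon))$. Taking expectations gives

$$E\Big[I_{[\varepsilon,\infty)}(X_j)\int_\varepsilon^{X_j}(f^{(j)}_{nh})'(u)\,p_{X_j}(u)\,du\Big]=\frac1\mu\int_\varepsilon^\infty Ef_{nh}(r)\,f(r)\,dr-\frac1\mu Ef_{nh}(\varepsilon).$$

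Multiplying by $-2$, averaging over $j$ and adding $E\int_\varepsilon^\infty f_{nh}^2$ gives the cross-validation identity in theorem 4.1 of Van Es & Hoogendoorn (1988).

## 4. Discussion.

The original proof of the expectation formula is already short once Wicksell's inversion formula is granted. The proof in section 2 dispenses with that formula. The facts about projections of random directions that replace it are classical; see Feller (1971), section I.10.

The main saving is in the variance. Van Es and Hoogendoorn rescale a double integral, split it, and bound the transformed kernel in the tail by a multiple of $z^{-1/2}$. They then analyse the resulting logarithmic integral by means of the uniform continuity of $g$. Wang & Woodroofe (2007), in their special case, also rescale, and avoid the logarithm because the square of their transformed kernel decays like $z^{-3}$.

Both arguments estimate the tail of the transformed kernel and then integrate its square. Here only the sign of the tail is needed, and the known expectation takes the place of the integration. No continuity of $g$ is used, and no limit is taken. The inequality $EY^2\le\sup|Y|\cdot E|Y|$ used below is standard, and appears in connection with Abel inversion in Zhang & Schaeffer (2018). We have not seen it combined with the sign of $T$ and the expectation formula before. The argument gives an upper bound only, and does not identify the constant in the asymptotic variance.

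## Appendix. Proof of theorem 2.2.

Let $I=[a,b]=[x-h,x+h]$ and $m=\sup_{t>0}|T(t)|$. The function $\varphi$ is nonnegative and vanishes outside $I$, and $|\varphi'|\le L/h^2$.

*The sign of $T$.* Clearly $T(t)=0$ for $t<a$. For $t>b$, integration by parts gives

$$T(t)=-\varphi(0)\,p_t(0)-\int_0^b\varphi(u)\,p_t'(u)\,du\le0,$$

because $\varphi(b)=0$ and $p_t$ is increasing. Hence $|T|\le 2m\,1_I-T$. Since $E\,T(X)\ge-\varphi(0)/\mu$ by (2.4), we get

$$n\operatorname{var}f_{nh}(x)\le E\,T(X)^2\le m\,E|T(X)|\le 2m^2P(X\in I)+\frac{m\,\varphi(0)}{\mu}. \tag{A.1}$$

*The size of $T$.* We claim that

$$m\le \frac L{h^2}\qquad\text{and}\qquad m\le\frac{2L}{h^2}\sqrt{\frac hx}. \tag{A.2}$$

The first bound holds because $p_t$ is a probability density, and it implies the second if $x\le2h$. If $x>2h$, then every $u\in I$ with $u<t$ satisfies $t+u>2(x-h)>x$. Therefore

$$\int_{I\cap(0,t)}p_t(u)\,du\le\frac{2}{\pi\sqrt x}\int_{I\cap(0,t)}\frac{du}{\sqrt{t-u}}\le\frac{2}{\pi\sqrt x}\cdot2\sqrt{2h}\le2\sqrt{\frac hx},$$

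which proves (A.2). Inserting (A.2) and $\varphi(0)=K(x/h)/h$ in (A.1) gives (2.5).

Finally let $f\le M$ vanish outside $[0,R]$, so that $MR\ge1$. By (1.1), for $y\le R$,

$$g(y)\le\frac M\mu\int_y^R\frac{r\,dr}{\sqrt{r^2-y^2}}\le\frac{MR}\mu,$$

and so $P(X\in I)\le2hMR/\mu$. Also $K(x/h)\le Lh/x$, since $K(x/h)$ is zero for $x\ge h$ and at most $L$ for $x<h$. With these two bounds, (2.5) gives (2.6). □
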